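\documentclass[a4paper,10pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{a4wide,amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Prop}{Proposition}[section]
\newtheorem{lem}[Prop]{Lemma}
\newtheorem{Th}[Prop]{Theorem}
\newtheorem{Cor}[Prop]{Corollary}
\newtheorem{Def}[Prop]{Definition}
\newtheorem{As}[Prop]{Assumption}
\newtheorem{Remark}[Prop]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{The Price of a Moving Basepoint: Minimax Tests for Equality of Fr\'echet Means on High-Dimensional Product Manifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

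\begin{abstract}
Tests for equality of intrinsic Fr\'echet means are usually computed in the tangent space at an estimated basepoint. In regular problems of fixed dimension this affects only a limiting covariance. We show that in high dimension the unknown basepoint limits what any test can detect, and we find the exact rate. Let $M$ be any closed Riemannian manifold. Each of $k$ groups has $n$ observations in $M^p$, the factors are independent or weakly dependent, and $\log p$ is at most a small multiple of $n$. Assume, with uniform bounds, that the marginal Fr\'echet functions grow quadratically and have $C^\beta$ gradients near their minimizers, where $\beta>1$. The minimax squared separation is then of order $\sqrt p/n$ if the mean of one group is known, and of order
\[
\frac{\sqrt p}{n}+\frac{p}{(n\log ep)^{\beta}}
\]
if it is not. For $C^s$ densities on a sphere or projective space, with $s$ not an integer, the same rates hold with $\beta=s+q$, where $q$ is the codimension of the cut locus. The optimal test averages logarithms over a signed, deconvolved family of basepoints and estimates no Hessian. The lower bound rests on the fact, proved here, that the squared distance of every closed manifold has a conic singularity.
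\end{abstract}

\section{Introduction}

\subsection{Motivation: can the effect of an estimated basepoint always be corrected?}

The hypothesis that several populations share a Fr\'echet mean does not say where that mean is. Tangent-space tests therefore estimate their basepoint from the data \citep{Huckemann2012}. \citet{Pal2026} showed that this step has a first-order effect. If two groups have Fr\'echet Hessians $H_1\ne H_2$, a basepoint error $\xi$ shifts the difference of their average logarithms by $-\frac12(H_1-H_2)\xi$, and the classical Hotelling test can have the wrong size. For laws supported away from the cut locus, he restores the $\chi^2$ limit by correcting the covariance.

That analysis keeps the manifold fixed. So do the central limit theorems for Fr\'echet means, from \citet{BP2005} to those of \citet{HLW2024} and \citet{Nakabayashi2026}, which allow the support to meet the cut locus. Many data, however, lie on a product $M^p$ with $p$ large. Examples are torsion angles on $(S^1)^p$, fields of directions on $(S^2)^p$ and chains of rotations on $SO(3)^p$. There are then $p$ basepoints to estimate, and small errors add up, as in the incidental parameter problem of \citet{NS1948}.

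In Euclidean space the basepoint cancels from the contrast. Differences of means are detectable at squared distance $\sqrt p/n$, far below the squared estimation error $p/n$ \citep{BS1996,Baraud2002,IS2003,CQ2010}. We ask whether some correction makes this possible on a manifold as well.

\subsection{Fixed versus moving basepoint: the two separation rates}

Let $\rho_{\rm mov}$ be the smallest distance between group means that can be detected uniformly over the model of Section~\ref{sec:setup}. Let $\rho_{\rm fix}$ be the same quantity when the mean of the first group is known. For every closed $M$, every smoothness index $\beta>1$ and $\log(ep)\le c_0n$, we prove
\begin{equation}\label{eq:intro}
\rho_{\rm fix}^2\asymp\frac{\sqrt p}{n},\qquad
\rho_{\rm mov}^2\asymp\frac{\sqrt p}{n}+\frac{p}{(n\log ep)^\beta}.
\end{equation}
Thus the Euclidean rate survives exactly when $p\lesssim n^{2\beta-2}(\log n)^{2\beta}$. Beyond this threshold no uniformly valid test attains it, whether it uses a corrected covariance, the bootstrap or permutations.

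On spheres and projective spaces the exponent is determined by the geometry. For $C^s$ densities with $s\notin\mathbb N$ and quadratic growth, it equals $s$ plus the codimension of the cut locus:
\begin{center}
\begin{tabular}{lll}
\hline
Factor $M$ & $\beta$ & Threshold for $p$, up to logarithms\\
\hline
$S^1$, $\mathbb{RP}^d$, $SO(3)$ & $s+1$ & $n^{2s}$\\
$S^2$, planar shape spaces $\mathbb{CP}^l$ & $s+2$ & $n^{2s+2}$\\
$S^d$ & $s+d$ & $n^{2s+2d-2}$\\
\hline
\end{tabular}
\end{center}

The second term in \eqref{eq:intro} has a simple origin. Mass near the cut locus can make the expected logarithm of one group oscillate in the basepoint, with wavelength $h$ and amplitude $h^\beta$. Whether the group means agree then depends on the position of the basepoint to within $h$. At $h\asymp(n\log ep)^{-1/2}$, the $p$ factors together do not carry enough information to decide this.

\subsection{Contribution of the paper}

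Theorem~\ref{thm:main} proves \eqref{eq:intro}, and Theorem~\ref{thm:cross} gives the table. We know of no earlier minimax rate for testing equality of Fr\'echet means in growing dimension. Theorem~\ref{thm:gauss} gives a two-sample test with a standard normal null limit when $p\to\infty$ below the threshold, for independent factors and nondegenerate covariances. These theorems do not exclude the cut locus from the supports.

The upper bound uses a new contrast, in which the average logarithm of one group is integrated against signed basepoint weights computed from another group. Its bias is $O(h^\beta)$, and it produces the first-order correction of \citet{Pal2026} without a Hessian estimate. The weights adapt the deconvolution kernels of \citet{SC1990} and use Poissonization, a standard device in functional estimation \citep{WY2016}.

The lower bound uses priors with matching moments, a method due to \citet{LNS1999} and developed by \citet{CL2011}. \citet{BCG2018} showed, for convex hypotheses in a Gaussian model, that the shape of a null set can affect the separation rate. The work here lies in constructing laws whose Fr\'echet means agree \emph{exactly}, on an arbitrary closed manifold. Proposition~\ref{prop:conic} supplies the necessary geometry. It builds on \citet{Warner1965} and \citet{BL1997}; see \citet{IT1998} for related structure theory.

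\subsection{Organization of the paper}

Section~\ref{sec:setup} defines the model. Section~\ref{sec:contrast} constructs the contrast on one factor. Section~\ref{sec:rates} states and proves the separation rates, and Section~\ref{sec:student} treats studentization. Appendix~\ref{app:conic} proves the existence of conic singularities, and Appendix~\ref{app:est} contains the estimates near them.

\section{Setup}\label{sec:setup}

Let $M$ be a smooth, closed, connected Riemannian manifold of dimension $d\ge1$, with distance $d_g$. For a finite signed measure $P$ on $M$, put $F_P(a):=\int d_g(a,x)^2\,dP(x)$. Let $\log_ax$ be a Borel choice of the initial velocity of a minimizing geodesic $[0,1]\to M$ from $a$ to $x$. We write $C^{l+\tau}:=C^{l,\tau}$ for an integer $l\ge0$ and $0<\tau\le1$. Fix $\beta>1$ and $L\ge1$, with $1/L$ less than the injectivity radius.

\begin{As}[\textbf{Marginal laws}]\label{as:marg}
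The class $\mathcal P_\beta(L)$ consists of the probability measures $P$ on $M$ for which there is a point $\mu=\mu(P)$ with
\begin{align}
&F_P(a)-F_P(\mu)\ge L^{-1}d_g(a,\mu)^2\qquad(a\in M),\label{eq:growth}\\
&\|F_P\circ\exp_\mu\|_{C^{\beta+1}(B(0,1/L))}\le L.\label{eq:smooth}
\end{align}
\end{As}

We observe $k\ge2$ independent groups, each consisting of $n$ i.i.d.\ points of $M^p$. With the product metric, the Fr\'echet mean $\mu^{(r)}$ of group $r$ is the vector $(\mu^{(r)}_1,\dots,\mu^{(r)}_p)$ of marginal means.

\begin{As}[\textbf{Dependence between factors}]\label{as:dep}
Let $(X_1,\dots,X_p)$ be an observation from any one group, and let $R_{jl}:=\sup_{f,f'}\operatorname{Corr}(f(X_j),f'(X_l))$ be the maximal correlation. Then $\max_j\sum_lR_{jl}\le L$.
\end{As}

This covers independent factors and dependence of bounded range. Put $\Delta:=\max_rd_g(\mu^{(r)},\mu^{(1)})$. The null hypothesis is $H_0:\Delta=0$, under which the group laws may differ.

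\begin{Def}[\textbf{Separation radii}]
Fix $\alpha\in(0,1)$ and a class $\mathcal P$ of laws on $M$. Consider all $k$-tuples of laws on $M^p$ that have marginals in $\mathcal P$ and satisfy Assumption~\ref{as:dep}. Then $\rho_{\rm mov}(\mathcal P)$ is the infimum of the $\rho$ for which some test, possibly randomized, satisfies
\[
\sup_{\Delta=0}\Prb(\text{reject})+\sup_{\Delta\ge\rho}\Prb(\text{accept})\le\alpha .
\]
The radius $\rho_{\rm fix}(\mathcal P)$ is the supremum over $\mu^0\in M^p$ of the same quantity in the submodel $\mu^{(1)}=\mu^0$.
\end{Def}

Positive constants $c,C$, and those implicit in $\asymp$, may depend on $(M,\beta,L,k,\alpha)$. They never depend on $n$, $p$ or the laws. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

\section{The deconvolved arithmetic contrast}\label{sec:contrast}

This section concerns a single factor $M$.

\subsection{Sample means and scores in a nearby chart}

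\begin{lem}[\textbf{Concentration of sample Fr\'echet means}]\label{lem:conc}
If $P$ satisfies \eqref{eq:growth}, any measurable sample Fr\'echet mean $\widehat\mu$ of $n$ observations satisfies $\Prb(d_g(\widehat\mu,\mu)>t)\le Ce^{-cnt^2}$ for all $t>0$.
\end{lem}

\begin{proof}
Let $F_n$ be the sample Fr\'echet function. Let $Z(t)$ be the supremum of $|(F_n-F_P)(a)-(F_n-F_P)(\mu)|$ over $d_g(a,\mu)\le2t$. The squared distance is Lipschitz, so $\EE Z(t)\le Ct/\sqrt n$ \citep[Example~19.7 and Corollary~19.35]{vdV1998}. Changing one observation changes $Z(t)$ by at most $Ct/n$.

The event $t<d_g(\widehat\mu,\mu)\le2t$ forces $Z(t)\ge t^2/L$. For $t\ge C/\sqrt n$ it has probability at most $e^{-cnt^2}$, by the bounded differences inequality. Sum over $t,2t,4t,\dots$. For smaller $t$, enlarge the constant.
\end{proof}

For $b\in M$, identify $T_bM$ with $\RR^d$ and put
\[
\Theta:=B(0,r_0)\subset T_bM,\qquad v_\theta(x):=(D_\theta\exp_b)^*\log_{\exp_b\theta}x .
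\]
This is the logarithm at the basepoint $\exp_b\theta$, expressed in $T_bM$. It is uniformly bounded.

\begin{lem}[\textbf{Scores in a nearby chart}]\label{lem:score}
There is $r_0=r_0(M,\beta,L)>0$ such that the following holds. If $P\in\mathcal P_\beta(L)$ and $d_g(b,\mu(P))\le r_0/2$, then $G(\theta):=\int v_\theta\,dP$ equals $-\frac12\nabla(F_P\circ\exp_b)(\theta)$ on $2\Theta$. On that ball, $\|G\|_{C^\beta}\le C$ and $-DG\succeq cI_d$. Moreover,
\begin{equation}\label{eq:L1}
\int|v_\theta-v_{\theta'}|\,dP\le C|\theta-\theta'|\qquad(\theta,\theta'\in\Theta).
\end{equation}
\end{lem}

\begin{proof}
Changes of normal chart are uniformly smooth. Hence, for small $r_0$, the function $F_P\circ\exp_b$ is bounded in $C^{\beta+1}(2\Theta)$. By \eqref{eq:growth}, its Hessian is at least $cI_d$ at the minimizer. By H\"older continuity the same holds on $2\Theta$ after decreasing $r_0$ and $c$.

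Squared distances are uniformly semiconcave \citep[Lemma~3.1]{LH2025}. So, for some $C_0$, all the functions $f_x(\theta):=\frac12C_0|\theta|^2-\frac12d_g(\exp_b\theta,x)^2$ are convex on $2\Theta$. By the first variation formula, $g_x(\theta):=C_0\theta+v_\theta(x)$ is a subgradient of $f_x$. Its integral is a subgradient of the differentiable function $\int f_x\,dP$, which identifies $G$.

For \eqref{eq:L1} we use second differences, as does \citet{Nakabayashi2026}. Put $t:=|\theta-\theta'|$. Since $v$ is bounded, we may assume $2\sqrt d\,t<r_0$. The function
\[
e_x(u):=f_x(u)-f_x(\theta')-g_x(\theta')\cdot(u-\theta')
\]
is convex and nonnegative, and has subgradient $g_x(\theta)-g_x(\theta')$ at $\theta$. Therefore $t|g_x(\theta)-g_x(\theta')|\le\sup_{B(\theta,t)}e_x$. This supremum is at most the sum of $e_x$ over the vertices of the cube $\theta'+[-2t,2t]^d$. At each vertex, $\int e_x\,dP\le Ct^2$.
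\end{proof}

\subsection{Definition and bias}

Let $P_1,P_2\in\mathcal P_\beta(L)$ have means within $r_0/2$ of $b$. Let $G_1,G_2$ be their fields from Lemma~\ref{lem:score}, and put
\[
\theta_1:=\log_b\mu(P_1),\qquad \delta:=d_g(\mu(P_1),\mu(P_2)),\qquad B_r:=-DG_r(\theta_1).
\]
Then $G_1(\theta_1)=0$ and $|G_2(\theta_1)|\asymp\delta$. We want to evaluate $G_2$ at the unknown zero of $G_1$.

Fix a smooth radial function $\chi$ that is supported in the unit ball of $\RR^d$ and equals $1$ near $0$. For an integer $m\ge1$ and a real $K\ge1$, put
\[
h:=(mK)^{-1/2},\qquad \varphi_h(y):=(2\pi)^{-d}\int\chi(h\omega)e^{\ii\omega\cdot y}\,d\omega .
\]
Then $\varphi_h(y)=h^{-d}\varphi_1(y/h)$. The Schwartz function $\varphi_1$ has integral one, and all its moments of positive order vanish.

Let $X_1,X_2,\ldots\sim P_1$, $Y_1,\dots,Y_m\sim P_2$ and $N\sim{\rm Poisson}(m)$ be independent. Define
\begin{align}
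\Pi_\theta(\omega)&:=\prod_{i=1}^N\Big(1+\frac{\ii\,\omega\cdot v_\theta(X_i)}m\Big),&
\widehat w(\theta)&:=(2\pi)^{-d}\int\chi(h\omega)\Pi_\theta(\omega)\,d\omega,\notag\\
V(\theta)&:=\frac1m\sum_{i=1}^mv_\theta(Y_i),&
\widehat\Psi&:=\int_\Theta\widehat w(\theta)V(\theta)\,d\theta.\label{eq:contrast}
\end{align}
The weights $\widehat w(\theta)$ are real and may be negative. The Poisson generating function gives $\EE\Pi_\theta(\omega)=e^{\ii\omega\cdot G_1(\theta)}$ and
\begin{equation}\label{eq:poisson}
\EE\,\Pi_\theta(\omega)\overline{\Pi_{\theta'}(\omega')}
=\exp\Big(\ii\omega\cdot G_1(\theta)-\ii\omega'\cdot G_1(\theta')+\frac1m\int(\omega\cdot v_\theta)(\omega'\cdot v_{\theta'})\,dP_1\Big).
\end{equation}
In particular, $\Psi:=\EE\widehat\Psi=\int_\Theta\varphi_h(G_1(\theta))\,G_2(\theta)\,d\theta$.

\begin{Prop}[\textbf{Bias of the contrast}]\label{prop:bias}
If $m$ exceeds a constant, then $c\delta-Ch^\beta\le|\Psi|\le C(\delta+h^\beta)$.
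\end{Prop}

\begin{proof}
The map $G_1$ is bi-Lipschitz on $\Theta$, and its image contains a ball $B(0,c)$. On that ball its inverse $\xi$ is bounded in $C^\beta$. The Jacobian $J:=|\det D\xi|$ is bounded in $C^{\beta-1}$, and $J(0)\asymp1$. Put $f:=G_2\circ\xi-G_2(\theta_1)$. By the rapid decay of $\varphi_1$,
\[
\Psi=G_2(\theta_1)\int_{B(0,c)}\varphi_hJ\,dy+\int_{B(0,c)}\varphi_hfJ\,dy+O(h^\beta).
\]
The first integral tends to $J(0)$ as $h\to0$, uniformly over the class.

Let $T_f$ and $T_J$ be the Taylor polynomials of $f$ and $J$ at $0$, with remainders $O(|y|^\beta)$ and $O(|y|^{\beta-1})$. Since $f(0)=0$, we have $fJ=T_fT_J+O(|y|^\beta)$. The polynomial $T_fT_J$ has no constant term, so its integral against $\varphi_h$ over $\RR^d$ is zero. Hence the second integral is $O(h^\beta)$.
\end{proof}

\subsection{Linearization}

Deconvolution may inflate second moments by a factor $e^{CK}$. The next result shows that this factor affects only a remainder. Put
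\[
U_1:=\frac1m\sum_{i=1}^Nv_{\theta_1}(X_i),\qquad U_2:=V(\theta_1),\qquad \eta:=\tfrac14\min(\beta-1,\tfrac12).
\]

\begin{Prop}[\textbf{Linearization of the contrast}]\label{prop:lin}
There is $C_1=C_1(M,\beta,L)$ such that
\[
\Big\|\widehat\Psi-\frac{U_2-B_2B_1^{-1}U_1}{\det B_1}\Big\|_2\le e^{C_1K}m^{-\eta}\,(m^{-1/2}+\delta).
\]
Consequently, $\|\widehat\Psi\|_2^2\le C\Lambda(m^{-1}+\delta^2)$, where $\Lambda:=(1+e^{C_1K}m^{-\eta})^2$.
\end{Prop}

\begin{proof}
Write $\langle\theta\rangle:=1+\sqrt m|\theta-\theta_1|$. As $K\ge1$, constants and powers of $K$ can be absorbed in $e^{CK}$. For $\theta\in\RR^d$, define
\[
w^0(\theta):=(2\pi)^{-d}\int\chi(h\omega)\Pi_{\theta_1}(\omega)e^{-\ii\omega\cdot B_1(\theta-\theta_1)}\,d\omega,\qquad
V^0(\theta):=U_2-B_2(\theta-\theta_1).
\]
We have $\Pi_{\theta_1}(0)=1$ and $\nabla\Pi_{\theta_1}(0)=\ii U_1$. Fourier inversion gives $\int w^0=1/\det B_1$ and $\int(\theta-\theta_1)w^0=B_1^{-1}U_1/\det B_1$. So the linear term in the statement is exactly $\int_{\RR^d}w^0V^0$.

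\emph{Decay of the weights.} Put $S:=\int v_\theta v_\theta^\top dP_1$. Substituting $\omega=\sqrt m\,u$ in \eqref{eq:poisson} gives
\[
\EE\,\widehat w(\theta)^2=\frac{m^d}{(2\pi)^{2d}}\iint\chi\Big(\frac u{\sqrt K}\Big)\chi\Big(\frac{u'}{\sqrt K}\Big)e^{u\cdot Su'}\,e^{\ii\sqrt m(u-u')\cdot G_1(\theta)}\,du\,du' .
\]
The amplitude is supported in $|u|,|u'|\le\sqrt K$, and its derivatives of any fixed order are at most $e^{CK}$. Also $|G_1(\theta)|\ge c|\theta-\theta_1|$. Integration by parts in $u$ therefore gives
\begin{equation}\label{eq:decay}
\|\widehat w(\theta)\|_2\le e^{CK}m^{d/2}\langle\theta\rangle^{-2d-6}\qquad(\theta\in\Theta).
\end{equation}
The same argument gives this bound for $w^0$ on all of $\RR^d$.

\emph{Comparison of the weights.} Put $Z_\theta:=\Pi_\theta(\omega)e^{-\ii\omega\cdot G_1(\theta)}$, where $|\omega|\le1/h$. By \eqref{eq:poisson},
\[
\EE|Z_\theta-Z_{\theta_1}|^2=e^{s(\theta,\theta)}+e^{s(\theta_1,\theta_1)}-2e^{s(\theta,\theta_1)},\qquad s(\theta,\theta'):=\frac1m\int(\omega\cdot v_\theta)(\omega\cdot v_{\theta'})\,dP_1 .
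\]
By \eqref{eq:L1}, this is at most $e^{CK}|\theta-\theta_1|$. Moreover, $|G_1(\theta)+B_1(\theta-\theta_1)|\le C|\theta-\theta_1|^{1+4\eta}$. Hence
\[
\|\widehat w(\theta)-w^0(\theta)\|_2\le e^{CK}m^{d/2}\big(|\theta-\theta_1|^{1/2}+\sqrt m\,|\theta-\theta_1|^{1+4\eta}\big)\le e^{CK}m^{d/2-2\eta}\langle\theta\rangle^2 .
\]
Taking the geometric mean with \eqref{eq:decay},
\begin{equation}\label{eq:compare}
\|\widehat w(\theta)-w^0(\theta)\|_2\le e^{CK}m^{d/2-\eta}\langle\theta\rangle^{-d-2}.
\end{equation}

\emph{The second sample.} Both $\|V(\theta)\|_2$ and $\|V^0(\theta)\|_2$ are at most $C(m^{-1/2}+\delta)\langle\theta\rangle$. Separating mean and variance and using \eqref{eq:L1} for $P_2$,
\begin{equation}\label{eq:second}
\|V(\theta)-V^0(\theta)\|_2\le C|\theta-\theta_1|^{1+4\eta}+Cm^{-1/2}|\theta-\theta_1|^{1/2}\le Cm^{-1/2-2\eta}\langle\theta\rangle^2 .
\end{equation}
Now write
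\[
\widehat\Psi-\int_{\RR^d}w^0V^0=\int_\Theta(\widehat w-w^0)V+\int_\Theta w^0(V-V^0)-\int_{\RR^d\setminus\Theta}w^0V^0 .
\]
Apply Minkowski's inequality, the independence of the samples and \eqref{eq:decay}--\eqref{eq:second}. Since $m^{d/2}\int\langle\theta\rangle^{-d-1}d\theta\le C$, and $\langle\theta\rangle\ge c\sqrt m$ outside $\Theta$, each term satisfies the asserted bound.
\end{proof}

\begin{Remark}[\textbf{Relation to the corrected Wald test}]
Under $H_0$, the two-group arithmetic contrast of \citet{Pal2026} has linear part $H_2H_\lambda^{-1}U_1-H_1H_\lambda^{-1}U_2$. Here $H_\lambda$ is the pooled Hessian and the $U_r$ are the average logarithms at the common mean. This equals $-H_1H_\lambda^{-1}(U_2-H_2H_1^{-1}U_1)$. Up to an invertible linear map, Proposition~\ref{prop:lin} gives the same combination.
\end{Remark}

\section{Moving-basepoint separation rates}\label{sec:rates}

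\subsection{Statements of the rates}

\begin{Th}[\textbf{The price of a moving basepoint}]\label{thm:main}
Let $M$ be any closed connected Riemannian manifold of positive dimension, and let $\beta>1$. There is $L_0=L_0(M,\beta)$ with the following property. For $L\ge L_0$, $k\ge2$ and $\alpha\in(0,1)$, there is $c_0>0$ such that, whenever $\log(ep)\le c_0n$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textbf{Fixed basepoint.} $\displaystyle\rho_{\rm fix}(\mathcal P_\beta(L))^2\asymp\frac{\sqrt p}n$.
\item \textbf{Moving basepoint.} $\displaystyle\rho_{\rm mov}(\mathcal P_\beta(L))^2\asymp\frac{\sqrt p}n+\frac p{(n\log ep)^\beta}$.
\end{enumerate}
Both lower bounds already hold for independent factors.
\end{Th}

Let $\mathcal D_s(L)$ be the class of laws that satisfy \eqref{eq:growth} and have a density of $C^s(M)$ norm at most $L$.

\begin{Th}[\textbf{Spheres and projective spaces}]\label{thm:cross}
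Let $M$ be a round sphere or a projective space with its standard metric. Let $q$ be the codimension of its cut loci, so that $q=d$ for $S^d$ and $q=1,2,4,8$ in the real, complex, quaternionic and octonionic cases. If $s>0$ is not an integer, then Theorem~\ref{thm:main} holds with $\mathcal D_s(L)$ in place of $\mathcal P_\beta(L)$ and with $\beta=s+q$.
\end{Th}

The loss at polynomial $p$ is caused by the cut locus, as the following consequence shows.

\begin{Cor}[\textbf{Support away from the cut locus}]\label{cor:away}
Let $\mathcal A(L)$ consist of the laws that satisfy \eqref{eq:growth} and $d_g(\supp P,\Cut(\mu(P)))\ge1/L$. For large $L$ and any fixed $A>0$, we have $\rho_{\rm mov}(\mathcal A(L))^2\asymp\sqrt p/n$ for $p\le n^A$ and large $n$. The constants also depend on $A$.
\end{Cor}

\subsection{The optimal test: proof of the upper bounds in Theorem~\ref{thm:main}}\label{sec:upper}

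It suffices to treat $k=2$. For general $k$, compare each group with the first, using $\alpha/(k-1)$ in place of $\alpha$. Put
\[
\epsilon^2:=\frac{\sqrt p}n+\frac p{(n\log ep)^\beta},\qquad m:=\lfloor n/5\rfloor,\qquad K:=1+\frac{\eta}{4\beta C_1}\log p .
\]
Write $\delta_j:=d_g(\mu^{(1)}_j,\mu^{(2)}_j)$, so that $\Delta^2=\sum_j\delta_j^2$.

\emph{The statistic.} Split the first group into a pilot block of size $m$ and two blocks of size $2m$. Take two disjoint blocks of size $m$ from the second group. Let $b_j$ be a sample Fr\'echet mean of the pilot block in factor $j$.

In each factor, compute \eqref{eq:contrast} with $b=b_j$ twice, on the two pairs of blocks, using independent Poisson counts throughout. Call the results $\widehat\Psi_j$ and $\widehat\Psi_j'$, and put
\begin{equation}\label{eq:W}
W_j:=\widehat\Psi_j\cdot\widehat\Psi_j',\qquad T:=\sum_{j=1}^pW_j .
\end{equation}
If a count exceeds $2m$, set the corresponding $W_j$ to zero. This happens for some $j$ with probability at most $2pe^{-m/3}$. At that cost, we analyse the statistic as if the blocks of size $2m$ were infinite.

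Put $\delta_*:=C_*\sqrt{\log(ep)/n}$. The test rejects if $T>C_T\epsilon^2$. It also rejects if the sample Fr\'echet means of the two groups are more than $\delta_*/2$ apart in some factor.

\emph{Large differences.} Choose $C_*$ large. By Lemma~\ref{lem:conc}, with probability at least $1-\alpha/8$, all $2p$ sample means are within $\delta_*/4$ of their population means. On this event the second rule does not reject under $H_0$, and it rejects if some $\delta_j>\delta_*$. We may therefore assume $\max_j\delta_j\le\delta_*$.

Let $E_j$ be the event $d_g(b_j,\mu_j^{(1)})\le r_0/4$. For small $c_0$ we have $\delta_*\le r_0/4$. Also, with probability at least $1-\alpha/8$, all $E_j$ occur and no count exceeds $2m$. It remains to study $T':=\sum_jW_j1_{E_j}$.

\emph{Mean.} Given the pilot, $\widehat\Psi_j$ and $\widehat\Psi_j'$ are i.i.d. Proposition~\ref{prop:bias} and $ph^{2\beta}\le C\epsilon^2$ give
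\[
c\Delta^2-C\epsilon^2\le\EE T'\le C(\Delta^2+\epsilon^2).
\]

\emph{Variance.} Proposition~\ref{prop:lin} gives $\EE W_j^21_{E_j}\le C\Lambda^2(n^{-2}+\delta_j^4)$. The variable $W_j1_{E_j}$ depends only on the $j$th coordinates of the data and on its own counts. For a sequence of independent pairs, the maximal correlation between the sequence of first components and the sequence of second components is the supremum of the maximal correlations of the pairs \citep[Theorem~5.1]{Bradley2005}. By Assumption~\ref{as:dep},
\[
\operatorname{Var}T'\le2L\sum_j\operatorname{Var}(W_j1_{E_j})\le C\Lambda^2\big(p/n^2+\delta_*^2\Delta^2\big).
\]
Our choice of $K$ gives
\begin{equation}\label{eq:infl}
e^{C_1K}m^{-\eta}\le C\big(p^{1/(4\beta)}/n\big)^\eta .
\end{equation}
We claim that $\Lambda^2\sqrt p/n\le C\epsilon^2$. If $p^{1/(4\beta)}\le n$, then $\Lambda\le C$. Otherwise $\Lambda^2\le Cp^{1/(4\beta)}$ and $n^{\beta-1}\le p^{(\beta-1)/(4\beta)}$, so that $\Lambda^2\sqrt p/n\le Cp^{3/4}n^{-\beta}\le C\epsilon^2$. This proves the claim.

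As $\delta_*^2\le C\sqrt p/n$, we obtain $\operatorname{Var}T'\le C(\epsilon^4+\epsilon^2\Delta^2)$. By Chebyshev's inequality, a large $C_T$ gives $\Prb(T'>C_T\epsilon^2)\le\alpha/4$ under $H_0$. Likewise $\Prb(T'\le C_T\epsilon^2)\le\alpha/4$ once $\Delta/\epsilon$ exceeds a constant. This proves the upper bound in (ii).

For (i), take $b_j:=\mu_j^{(1)}$ and replace \eqref{eq:contrast} by $V(0)$. Its mean has norm $\asymp\delta_j$, and its second moment is at most $C(m^{-1}+\delta_j^2)$. The same argument applies with $\Lambda=1$ and $\epsilon^2=\sqrt p/n$.\qed

\subsection{Hidden oscillations: proof of the lower bounds in Theorem~\ref{thm:main}}\label{sec:lower}

\subsubsection{Conic pairs and bumps near the cut locus}

\begin{Def}[\textbf{Conic pair}]\label{def:conic}
A pair $(a_0,x_0)\in M\times M$ is \emph{conic of codimension $q\ge1$} if at least two minimizing geodesics join $a_0$ to $x_0$ and the following holds. There are coordinates $x=(z,y)\in\RR^q\times\RR^{d-q}$ centred at $x_0$, and a smooth $\RR^q$-valued map $\zeta(a,y)$ with $\zeta(a_0,0)=0$, such that, on writing
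\[
u:=z-\zeta(a,y)=\varrho\,\omega,\qquad\varrho\ge0,\quad\omega\in S^{q-1},
\]
the function $d_g(a,x)^2$ is smooth in $(a,y,\varrho,\omega)$, up to $\varrho=0$, for $(a,x)$ near $(a_0,x_0)$.
\end{Def}

If $q=d$ there is no variable $y$. If $q=1$ then $\omega=\pm1$. The next result is proved in Appendix~\ref{app:conic}.

\begin{Prop}[\textbf{Existence of conic pairs}]\label{prop:conic}
Every closed Riemannian manifold of positive dimension has a conic pair. On the spaces of Theorem~\ref{thm:cross}, every pair with $x_0\in\Cut(a_0)$ is conic of the codimension $q$ listed there.
\end{Prop}

Fix a conic pair, and use normal coordinates at $a_0$ for $a$. The value of $d_g^2$ at $\varrho=0$ does not depend on $\omega$. Hence
\begin{equation}\label{eq:symbol}
d_g(a,x)^2=A(a,y)+\Upsilon(a,y,u),\qquad|\partial_a^i\partial_u^l\Upsilon|\le C_{il}|u|^{1-l}\quad(i,l\ge0),
\end{equation}
with $A$ smooth. The gradient in $a$ at fixed $x$ is
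\[
\nabla_ad_g^2=\nabla_aA+\nabla_a\Upsilon-(\partial_a\zeta)^\top\nabla_u\Upsilon .
\]
It is smooth in $(a,y,\varrho,\omega)$. Let $\Gamma(\omega)$ be its value at $(a_0,0,0,\omega)$.

If $v$ is the initial velocity of a minimizing geodesic from $a_0$ to $x_0$, then approaching $x_0$ along that geodesic shows that $-2v$ is a value of $\Gamma$. So $\Gamma$ is not constant. By the formula for the gradient, there is then a unit vector $e$ with $\partial_a\zeta(a_0,0)e\neq0$.

The function $u\mapsto\Gamma(u/|u|)$ is nonconstant and homogeneous of degree zero, so it is not affine. We can therefore choose smooth $\psi,\bar\psi$, compactly supported in the open unit ball of $\RR^q$, with
\[
\int\psi=0,\qquad\int u\,\psi(u)\,du=0,\qquad\Big|\int\Gamma(u/|u|)\psi(u)\,du\Big|=1,\qquad\bar\psi\ge|\psi| .
\]

Fix a small ball $U$ about $a_0$ on which \eqref{eq:symbol} applies for $x$ near $x_0$, and such that $d_g^2$ is smooth on $\overline U\times\overline U$. Let $\eps$ be small and $Q\ge1$. Let $h>0$ and an integer $I$ satisfy $QhI\le\eps$. Call $(a_1,\dots,a_I)$ a \emph{chain} if
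\[
|a_1|\le\eps,\qquad|a_{i+1}-a_i-Qhe|\le\eps Qh\quad(1\le i<I).
\]
The chains form a compact convex set. Let $\lambda$ be a smooth probability density supported in $|y|\le\eps$. Given a chain and $\mathbf c\in[-1,1]^I$, define measures near $x_0$ by
\begin{equation}\label{eq:bumps}
\begin{aligned}
dw_{\mathbf c}&:=h^{\beta-q}\sum_{i=1}^Ic_i\,\psi\Big(\frac{z-\zeta(a_i,y)}h\Big)\lambda(y)\,dz\,dy,\\
d\bar w&:=h^{\beta-q}\sum_{i=1}^I\bar\psi\Big(\frac{z-\zeta(a_i,y)}h\Big)\lambda(y)\,dz\,dy .
\end{aligned}
\end{equation}
Then $\bar w+w_{\mathbf c}\ge0$, and $w_{\mathbf c}$ has total mass zero. The following estimates are proved in Appendix~\ref{app:est}.

\begin{lem}[\textbf{Fr\'echet functions of the bumps}]\label{lem:bumps}
There are $\eps,Q,C$, depending only on $M$ and $\beta$, such that for every chain and every $\mathbf c\in[-1,1]^I$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item both $F=F_{w_{\mathbf c}}$ and $F=F_{\bar w}$ satisfy
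\[
\sup_M|F|+\|F\|_{C^2(U)}\le Ch^{\beta-1}\log(1/h),\qquad\|F\|_{C^{\beta+1}(U)}\le C;
\]
\item if $|c_j|=1$, then $|\nabla F_{w_{\mathbf c}}(a_j)|\ge h^\beta/2$;
\item the supports of the $I$ bumps are disjoint from one another and from $U$.
\end{enumerate}
\end{lem}

\subsubsection{A linear family of laws and the Euclidean term}

On $U$ we have $d_g(a,a_0)^2=|a|^2$. Hence there is $\eps_0>0$ with the following property. If a function $F$ is within $2\eps_0$ of $d_g(\cdot,a_0)^2$, both uniformly on $M$ and in $C^2(U)$, then:
\begin{itemize}
\item $D^2F\succeq I_d$ on $U$;
\item the global minimizer of $F$ lies in $\frac12U$ and is the only critical point in $U$;
\item $F$ has the growth \eqref{eq:growth}, with a constant depending only on $M$ and $U$.
\end{itemize}

Choose a smooth radial probability measure $\nu$ on $U$, concentrated so near $a_0$ that $F_\nu$ is within $\eps_0$ of $d_g(\cdot,a_0)^2$ in both norms. Then $\nabla F_\nu(0)=-2\int x\,d\nu=0$. Put $\phi(x):=(b\cdot x)1_U(x)$, where the vector $b$ is chosen so that
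\[
-\nabla F_{\phi\nu}(0)=2\int(b\cdot x)\,x\,d\nu=D^2F_\nu(0)\,e .
\]
For small $|t|$, the measure $\nu_t:=(1+t\phi)\nu$ is a probability law in $\mathcal P_\beta(L_0)$, for a suitable $L_0$. By the implicit function theorem, its mean is $te+o(t)$.

Let the first $k-1$ groups have law $\nu^{\otimes p}$. Let the last group have law $\nu^{\otimes p}$ under the null, and law $\bigotimes_j\nu_{\pm t}$ with independent uniform signs under the alternative. The alternative has $\Delta^2\ge pt^2/4$. With $\sigma^2:=\int\phi^2d\nu$, the $\chi^2$ divergence of the mixture from the null satisfies
\[
1+\chi^2=\Big[\tfrac12(1+t^2\sigma^2)^n+\tfrac12(1-t^2\sigma^2)^n\Big]^p\le\exp(pn^2t^4\sigma^4/2).
\]
Take $t^2=c/(n\sqrt p)$ with $c$ small. The total variation distance is then less than $1-\alpha$. Since $\mu^{(1)}$ is fixed, $\rho_{\rm mov}^2\ge\rho_{\rm fix}^2\ge c\sqrt p/n$.

\subsubsection{The moving-basepoint term}

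Put
\[
D:=\Big\lceil\log\frac{4p}{1-\alpha}\Big\rceil,\quad I_0:=\Big\lceil\frac{16d}{1-\alpha}\Big\rceil,\quad I:=I_0D,\quad h:=\frac{\kappa}{\sqrt{nD}},\quad t_i:=Qhi,
\]
where $\kappa\in(0,1)$ is fixed in Step~4. Both $h$ and $t_I=QI_0\kappa\sqrt{D/n}$ are as small as we wish when $c_0$ is small.

Let $0\le t\le t_I$. By Lemma~\ref{lem:bumps}(a), for every chain and every $\mathbf c$, the Fr\'echet function of $\nu_t+\bar w+w_{\mathbf c}$ has the three properties listed above. It is also bounded in $C^{\beta+1}(U)$. After enlarging $L_0$, depending only on $M$ and $\beta$, we get
\[
P_{t,\mathbf c}:=\frac{\nu_t+\bar w+w_{\mathbf c}}{1+\bar w(M)}\in\mathcal P_\beta(L_0).
\]

\emph{Step 1: aligning the bumps with the means.} For a given chain, let $\gamma(t):=\mu(P_{t,0})$. The implicit function theorem gives
\[
\gamma'(t)=-\big(D^2F_{\nu_t+\bar w}(\gamma(t))\big)^{-1}\nabla F_{\phi\nu}(\gamma(t)).
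\]
For small $c_0$, Lemma~\ref{lem:bumps}(a) yields $|\gamma|\le\eps$ and $|\gamma'-e|\le\eps$ on $[0,t_I]$, uniformly over chains. So $(\gamma(t_1),\dots,\gamma(t_I))$ is again a chain. It depends continuously on the original chain, because the minimizers are unique. Brouwer's fixed point theorem gives a chain with
\[
\mu(P_{t_i,0})=a_i\qquad(1\le i\le I).
\]
We fix this chain.

\emph{Step 2: two priors.} Let $\pi_1$ be uniform on $\{t_1,\dots,t_I\}$. By Carath\'eodory's theorem, some probability measure $\pi_0$ on at most $D+1$ of these points has the same moments of orders $1,\dots,D$.

\emph{Step 3: exact equality of means under $\pi_0$.} Consider the polytope
\[
\big\{\mathbf c\in[-1,1]^I:\ \nabla F_{w_{\mathbf c}}(a_i)=0\text{ whenever }t_i\in\supp\pi_0\big\}.
\]
It contains $0$ and is cut out of the cube by at most $2dD$ linear equations. Let $\mathbf c$ be a vertex. At most $2dD$ of its coordinates lie in $(-1,1)$. Otherwise a nonzero solution of the equations would be supported on those coordinates, and $\mathbf c$ would not be a vertex.

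The gradient of $F_{\nu_{t_i}+\bar w+w_{\mathbf c}}$ at $a_i$ is $\nabla F_{w_{\mathbf c}}(a_i)$. This function has a bounded Hessian and only one critical point in $U$. With Lemma~\ref{lem:bumps}(b), we obtain
\begin{equation}\label{eq:dich}
\mu(P_{t_i,\mathbf c})=a_i\ \text{ if }t_i\in\supp\pi_0,\qquad d_g(\mu(P_{t_i,\mathbf c}),a_i)\ge ch^\beta\ \text{ if }|c_i|=1 .
\end{equation}

\emph{Step 4: indistinguishability.} For each factor, draw $t$ independently from $\pi_0$ (the null prior) or from $\pi_1$ (the alternative prior). Give that factor the law $P_{t,0}$ in the first $k-1$ groups and $P_{t,\mathbf c}$ in the last group. Let the factors be independent.

By \eqref{eq:dich}, the null prior is supported on $H_0$. Under the alternative prior, each factor selects an index with $|c_i|<1$ with probability at most $2d/I_0$. By Markov's inequality, $\Delta^2\ge cph^{2\beta}$ except with prior probability $4d/I_0\le(1-\alpha)/4$.

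By Lemma~\ref{lem:bumps}(c), $dP_{t,0}/dP_{0,0}=dP_{t,\mathbf c}/dP_{0,\mathbf c}=1+t\phi$. Under both reference laws, $\phi$ has mean zero and the same variance $\bar\sigma^2\le\sigma^2$. Let $\mathcal L_0$ and $\mathcal L_1$ be the two mixture densities of the $kn$ observations of one factor, relative to their law at $t=0$. The likelihood ratios at $t$ and $t'$ have inner product $(1+tt'\bar\sigma^2)^{kn}$. Therefore
\begin{align*}
\|\mathcal L_0-\mathcal L_1\|_2^2&=\sum_{l>D}\binom{kn}l\bar\sigma^{2l}\Big(\int t^l\,d(\pi_0-\pi_1)\Big)^2\\
&\le\sum_{l>D}\Big(\frac{3kn\sigma^2t_I^2}D\Big)^l=\sum_{l>D}(3k\sigma^2Q^2I_0^2\kappa^2)^l .
\end{align*}
Fix $\kappa$ so small that this is at most $\exp(-2D)$. The two mixture laws of the full data are $p$-fold products. Their total variation distance is therefore at most $p\exp(-D)\le(1-\alpha)/4$.

Every test of $H_0$ against $\Delta^2\ge cph^{2\beta}$ thus has total error at least $1-(1-\alpha)/2>\alpha$. Hence $\rho_{\rm mov}^2\ge cp/(n\log ep)^\beta$. This completes the proof of Theorem~\ref{thm:main}.\qed

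\subsection{Proofs of Theorem~\ref{thm:cross} and Corollary~\ref{cor:away}}

Lemma~\ref{lem:schauder} gives $\mathcal D_s(L)\subset\mathcal P_{s+q}(L')$ for some $L'$. This yields the upper bounds in Theorem~\ref{thm:cross}. For the lower bounds, run Section~\ref{sec:lower} with $\beta=s+q$. The bumps in \eqref{eq:bumps} have disjoint supports, so the $l$th derivatives of their densities are $O(h^{s-l})$. These densities are therefore bounded in $C^s$. Since $\nu_t$ is smooth, all the laws used lie in $\mathcal D_s(L_0)$ for large $L_0$.

For Corollary~\ref{cor:away}, recall that the cut time is continuous on the unit tangent bundle. The set $\{(a,x):d_g(x,\Cut(a))\ge1/L\}$ is therefore compact, and $d_g^2$ is smooth near it. Hence, for every $\beta$, we have $\mathcal A(L)\subset\mathcal P_\beta(L')$ for some $L'$. Choose $\beta$ with $2\beta-2>A$ and apply the upper bound. The lower bound $\sqrt p/n$ used only the laws $\nu_t$, which lie in $\mathcal A(L)$ for large $L$.\qed

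\section{Studentization and the Gaussian consequence}\label{sec:student}

The critical value in Section~\ref{sec:upper} involves an unspecified constant. Below the threshold on $p$, it can be replaced by a normal quantile. With $W_j$ as in \eqref{eq:W} and the convention $0/0=0$, put
\[
Z_{n,p}:=\frac{\sum_jW_j}{(\sum_jW_j^2)^{1/2}} .
\]

\begin{Th}[\textbf{Asymptotic normal law and power}]\label{thm:gauss}
Let $k=2$, and let the factors be independent with marginals in $\mathcal P_\beta(L)$. Let $n,p\to\infty$ with $p=o(n^{2\beta-2}(\log n)^{2\beta})$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that $H_0$ holds and that every marginal $P$ of the second group satisfies $\operatorname{Cov}_P(\log_{\mu(P)}X)\succeq L^{-1}I_d$. Then $Z_{n,p}\to N(0,1)$ in distribution.
\item If $\max_j\delta_j=O(n^{-1/2})$ and $n\Delta^2/\sqrt p\to\infty$, then $Z_{n,p}\to\infty$ in probability.
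\end{enumerate}
\end{Th}

\begin{proof}
With probability tending to one, all $E_j$ occur and no count exceeds $2m$. As before, we use infinite blocks. Condition on any pilot for which all $E_j$ occur. The $W_j$ are then independent, and the bounds below are uniform in the pilot.

By \eqref{eq:infl}, $e^{C_1K}m^{-\eta}\to0$. Also $\sqrt p\,mh^{2\beta}\asymp\sqrt p\,n^{1-\beta}K^{-\beta}\to0$. This is clear if $p\le n^{\beta-1}$, and otherwise it follows from $K\ge c\log n$.

(i) Let $\ell_j,\ell_j'$ be $\sqrt m$ times the linear terms of Proposition~\ref{prop:lin} for the two pairs of blocks. Under $H_0$ they are i.i.d.\ and centred, with covariance at least $cI_d$ and bounded fourth moments. So $S_j:=\ell_j\cdot\ell_j'$ satisfies $\EE S_j=0$, $\EE S_j^2\ge c$ and $\EE S_j^4\le C$. By Lyapunov's theorem and Chebyshev's inequality, $\sum_jS_j/(\sum_jS_j^2)^{1/2}\to N(0,1)$, and $\sum_jS_j^2\asymp p$ with probability tending to one.

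Put $R_j:=mW_j-S_j$. Proposition~\ref{prop:lin} gives $\max_j\|R_j\|_2\to0$. Proposition~\ref{prop:bias} gives $|\EE R_j|\le Cmh^{2\beta}=o(p^{-1/2})$. Hence $\sum_jR_j=o_{\Prb}(\sqrt p)$ and $\sum_jR_j^2=o_{\Prb}(p)$, which proves (i).

(ii) Now $\EE(mW_j)^2\le C$ and $\sum_j\EE\,mW_j\ge cm\Delta^2-o(\sqrt p)$. Thus $\sum_jmW_j\ge cm\Delta^2-O_{\Prb}(\sqrt p)$, while $\sum_j(mW_j)^2=O_{\Prb}(p)$.
\end{proof}

\section{Concluding remarks and outlook}

In the model studied here, an unknown basepoint costs only a constant factor up to $p\asymp n^{2\beta-2}(\log n)^{2\beta}$. For larger $p$ it determines the separation rate, on every closed manifold.

Our results concern rates. The test splits the samples and uses auxiliary Poisson variables, and its tuning constants depend on $(M,\beta,L)$. We have not studied sharp constants or finite-sample performance. The proofs also use quadratic growth and the product structure. Smeary marginals, and irreducible manifolds of growing dimension such as Grassmannians, would need separate arguments.

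\appendix

\section{Every closed manifold has a conic pair}\label{app:conic}

We prove Proposition~\ref{prop:conic}. For $v\in T_aM$, write $\gamma_v(t):=\exp_a(tv)$ and $\mathcal E(v):=(a,\exp_av)$. Let $\mathcal C\subset TM$ be the set of $v$ for which $\gamma_v$ minimizes exactly up to time $1$. It is a continuous radial graph over the unit tangent bundle, and so is compact.

\subsection*{Case 1: $D\mathcal E$ is invertible at some $v\in\mathcal C$}

Let $a_0$ be the foot point of $v$. Near $v$, the set $\mathcal C\cap T_{a_0}M$ projects onto an open subset of the unit sphere, and $\exp_{a_0}$ is a diffeomorphism. So $\Cut(a_0)$ has positive $(d-1)$-dimensional Hausdorff measure.

Outside a null set for that measure, every cut point of $a_0$ is joined to $a_0$ by exactly two minimizing geodesics and is conjugate along neither \citep[see][Lemma~1]{BL1997,HLW2024}. Let $x_0$ be such a point. By the inverse function theorem, $d_g^2=\min(f_1,f_2)$ near $(a_0,x_0)$, with $f_1$ and $f_2$ smooth. The two geodesics have different final velocities, so $\nabla_x(f_1-f_2)\ne0$. Thus $\{f_1=f_2\}$ is a graph $z=\zeta(a,y)$, and $d_g^2$ is smooth up to it from each side. The pair is conic with $q=1$.

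\subsection*{Case 2: $D\mathcal E$ is singular at every $v\in\mathcal C$}

Let $q-1\ge1$ be the least dimension of $\ker D\mathcal E$ on $\mathcal C$. Let $\mathcal C_0$ be the relatively open subset of $\mathcal C$ where it is attained. The first two steps are close to Warner's analysis of regular conjugate points.

\emph{Step 1: $\mathcal C_0$ is a smooth hypersurface transverse to the rays.} Near $v_0\in\mathcal C_0$, take the Schur complement of a maximal invertible block of $D\mathcal E$. This is a smooth $(q-1)\times(q-1)$ matrix $S(v)$, and it vanishes on $\mathcal C$ near $v_0$.

Its radial derivative $\dot S$ at $v_0$ represents the map $u\mapsto J_u'(1)$ from the kernel of $D\exp_a$ to its cokernel. Here $J_u$ is the Jacobi field with $J_u(0)=0$ and $J_u'(0)=u$. For nonzero $u$ in the kernel, $J_u'(1)$ is nonzero, and by the Wronskian identity it is orthogonal to the image of $D\exp_a$. So $\dot S$ is invertible.

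Hence $\{\operatorname{tr}(\dot S^{-1}S)=0\}$ is locally a smooth radial graph. It contains the radial graph $\mathcal C$, so the two agree near $v_0$.

\emph{Step 2: $\ker D\mathcal E$ is tangent to $\mathcal C_0$.} We use the classical envelope argument. The kernels form a smooth bundle over $\mathcal C_0$. Suppose that one of them, at a point of $T_aM$, is not tangent. Then there is a local smooth vector field $v+u(v)$ tangent to $\mathcal C_0\cap T_aM$, with $u(v)\in\ker D_v\exp_a$.

Let $v(\tau)$ be an integral curve and put $x(\tau):=\exp_av(\tau)$. By the Gauss lemma $u(v)\perp v$, so
\[
\frac d{d\tau}d_g(a,x(\tau))=\frac d{d\tau}|v(\tau)|=|v(\tau)|=|x'(\tau)| .
\]
Thus $\gamma_{v(0)}|_{[0,1]}$ followed by the curve $x$ is a minimizing path, and hence a geodesic. This contradicts $v(0)\in\mathcal C$.

\emph{Step 3: the minimizing geodesics form a whole sphere.} By Step~2, $\mathcal E|_{\mathcal C_0}$ has constant rank $2d-q$. It maps a neighbourhood of $v_0$ submersively onto a submanifold $\mathcal N\subset M\times M$ of codimension $q$. Put $(a_0,x_0):=\mathcal E(v_0)$.

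The projection of $\mathcal N$ to the first factor is a submersion. Its fibres $\mathcal N_a$ are therefore graphs $z=\zeta(a,y)$ in suitable coordinates. The restriction of $d_g^2$ to $\mathcal N$ is smooth, because it lifts to $|v|^2$. Each pair in $\mathcal N$ is joined by a $(q-1)$-parameter family of minimizing geodesics.

Let $\mathcal S$ be the set of triples $(a,x,\xi)$, with $(a,x)\in\mathcal N$ and $\xi\in T_xM$, that satisfy two conditions: $|\xi|=d_g(a,x)$, and the component of $\xi$ tangent to $\mathcal N_a$ is the gradient of $\frac12d_g(a,\cdot)^2|_{\mathcal N_a}$.

The map $\iota(v):=(\mathcal E(v),\gamma_v'(1))$ is an embedding of $TM$. If $\gamma_v|_{[0,1]}$ is minimizing and $\mathcal E(v)\in\mathcal N$, the first variation formula gives $\iota(v)\in\mathcal S$. Each fibre of $\mathcal S$ thus has more than one point. So it is a sphere of positive radius in a translate of the $q$-dimensional normal space of $\mathcal N_a$. It follows that $\mathcal S$ is a smooth sphere bundle of dimension $2d-1$, and that $\iota$ maps a neighbourhood of $v_0$ in $\mathcal C_0$ onto an open subset of $\mathcal S$.

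Let $\mathcal S_0$ be the fibre over $(a_0,x_0)$. Let $O$ be the set of points of $\mathcal S_0$ that have a neighbourhood in $\mathcal S$ contained in $\iota(\mathcal C_0)$. It is open and nonempty. We show that it is closed.

A limit of points $\iota(v_n)\in O$ has the form $\iota(v)$ with $v\in\mathcal C$. By continuity, the tangent space of $\mathcal S$ at $\iota(v)$ lies in that of $\iota(TM)$. So the image of $D_v\mathcal E$ contains the tangent space of $\mathcal N$. It also contains $(0,\gamma_v'(1))$, which is not tangent to $\mathcal N$ because the sphere has positive radius. The rank is thus at least $2d-q+1$, and $v\in\mathcal C_0$.

Repeat the construction at $v$, obtaining $\mathcal N'$ and $\mathcal S'$. For large $n$, the image of a small neighbourhood of $v_n$ in $\mathcal C_0$ is a neighbourhood of $(a_0,x_0)$ in both $\mathcal N$ and $\mathcal N'$. So these submanifolds agree near that pair, and $\mathcal S=\mathcal S'$ near $\mathcal S_0$. Hence $\iota(v)\in O$.

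As $q\ge2$, the sphere $\mathcal S_0$ is connected, so $O=\mathcal S_0$. By compactness, $\mathcal S\subset\iota(\mathcal C_0)$ after shrinking $\mathcal N$.

\emph{Step 4: polar coordinates.} For $\iota(v)\in\mathcal S$ and small $t\ge0$, consider the pair $\mathcal E((1-t)v)$. Its squared distance is $(1-t)^2|v|^2$, which is smooth in $(v,t)$. Its coordinate $u=z-\zeta(a,y)$ equals $t\,Y(v,t)$ with $Y$ smooth.

On each fibre of $\mathcal S$, the vector $Y(v,0)$ is an invertible linear image of the normal component of $\gamma_v'(1)$. So $Y(\cdot,0)$ maps the fibre diffeomorphically onto an ellipsoid centred at $0$. The map
\[
(v,t)\longmapsto(a,y,\varrho,\omega)=(a,\,y,\,t|Y|,\,Y/|Y|)
\]
is smooth, restricts to a diffeomorphism from $\{t=0\}$ onto $\{\varrho=0\}$, and has $\partial_t\varrho>0$ there. It is therefore a diffeomorphism between neighbourhoods of the compact fibres over $(a_0,x_0)$. Hence $d_g^2$ is smooth in $(a,y,\varrho,\omega)$, and the pair is conic.

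\subsection*{Spheres and projective spaces}

Let $\ell$ be the diameter. On these spaces every geodesic minimizes exactly up to length $\ell$. The pairs at distance $\ell$ form one orbit of the isometry group, and $\Cut(a)$ is a submanifold of the stated codimension $q$ \citep[Chapter~3]{Besse1978}. Each such pair is joined by at least two minimizing geodesics.

Extending geodesics to length $\ell$ and using the triangle inequality gives $d_g(a,x)=\ell-d_g(x,\Cut(a))$. Write $\Cut(a)$ locally as $z=\zeta(a,y)$. Then $d_g(x,\Cut(a))^2=u^\top B(a,y,u)\,u$ with $B$ smooth and positive definite. Thus $d_g(a,x)=\ell-\varrho\,(\omega^\top B\omega)^{1/2}$, which is smooth in $(a,y,\varrho,\omega)$.\qed

\section{Estimates near a conic pair}\label{app:est}

\begin{proof}[Proof of Lemma~\ref{lem:bumps}]
Every chain lies in $|a|\le3\eps$. Since $\partial_a\zeta(a_0,0)e\ne0$, for small $\eps$ we have
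\begin{equation}\label{eq:sep}
|\zeta(a_i,y)-\zeta(a_j,y)|\ge c_1Qh|i-j|\qquad(|y|\le\eps),
\end{equation}
with $c_1>0$ independent of $\eps$ and $Q$. Take $Q\ge4/c_1$. Then (c) holds for small $\eps$.

\emph{Proof of (a).} It suffices to prove the bounds for each fixed $y$ and then integrate against $\lambda$. Put
\[
f_i(a):=h^{\beta-q}\int d_g(a,(z,y))^2\,\psi\Big(\frac{z-\zeta(a_i,y)}h\Big)dz,\qquad r_i(a):=|\zeta(a,y)-\zeta(a_i,y)| .
\]
The argument for $\bar\psi$ is identical. We claim that
\begin{equation}\label{eq:single}
|\partial^lf_i(a)|\le C_lh^\beta(h+r_i(a))^{1-l}\qquad(l\ge1,\ a\in U).
\end{equation}
If $r_i\ge2h$, differentiate under the integral and use \eqref{eq:symbol}. If $r_i<2h$, the term $A$ contributes $O(h^\beta)$. In the term $\Upsilon$, change the variable from $z$ to $u$ before differentiating. On the support of the integrand, $\Upsilon$ and its $a$-derivatives are $O(h)$, and each derivative falling on $\psi$ costs $h^{-1}$. This proves \eqref{eq:single}.

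Let $i_0$ minimize $r_i(a)$. By \eqref{eq:sep}, $r_i(a)\ge h|i-i_0|$. Put $f:=\sum_ic_if_i$ and recall that $I\le1/h$. Each $f_i$ is $O(h^\beta)$ on $M$. Summing \eqref{eq:single} gives
\[
\sup_M|f|+\|f\|_{C^2(U)}\le Ch^{\beta-1}\log(1/h),\qquad\sup_U|\partial^lf|\le C_lh^{\beta+1-l}\quad(l\ge3).
\]

Write $\beta+1=l+\tau$ with $l\ge2$ and $0<\tau\le1$, and let $t:=|a-a'|$. It remains to show that $|\partial^lf(a)-\partial^lf(a')|\le Ct^\tau$. If $t\le h$, use the bound on $\partial^{l+1}f$. If $t>h$ and $l\ge3$, use the bound on $\partial^lf$.

Suppose that $t>h$ and $l=2$, so that $\tau=\beta-1$. Let $C'$ be a large constant. There are $O(t/h)$ indices with $r_i(a)\le C't$. By \eqref{eq:single}, they contribute at most $Ch^\tau\log(2t/h)$ at either point. For the other indices, $r_i\ge r_i(a)/2$ along the segment from $a$ to $a'$. By the mean value theorem, they contribute at most
\[
Cth^\beta\sum_i\max(t,h|i-i_0|)^{-2}\le Ch^\tau .
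\]
Both contributions are $O(t^\tau)$.

\emph{Proof of (b).} The $j$th bump contributes
\[
c_jh^\beta\Big(\int\Gamma(u/|u|)\psi(u)\,du+O(\eps)\Big)
\]
to $\nabla F_{w_{\mathbf c}}(a_j)$. For small $\eps$, this has norm at least $3h^\beta/4$.

By \eqref{eq:symbol}, $|\partial_z^2\nabla_ad_g^2|\le C|u|^{-2}$. The function $\psi$ annihilates affine functions. So, by \eqref{eq:sep}, a bump with $i\ne j$ contributes at most $Ch^\beta(Q|i-j|)^{-2}$. For large $Q$, these terms sum to at most $h^\beta/4$.
\end{proof}

\begin{lem}[\textbf{Gain of $q+1$ derivatives}]\label{lem:schauder}
Let $M$, $q$ and $s$ be as in Theorem~\ref{thm:cross}. If $P$ has density $f$, then $\|F_P\|_{C^{s+q+1}(M)}\le C\|f\|_{C^s(M)}$.
\end{lem}

\begin{proof}
Off the cut locus, $d_g^2$ is smooth, and every cut pair is conic. By a partition of unity, it suffices to treat
\[
\iint\Upsilon(a,y,z-\zeta(a,y))\,f(z,y)\,dz\,dy,
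\]
where $f$ is supported in a conic chart and $\Upsilon$ satisfies \eqref{eq:symbol} and has compact support in $a$. A smooth dyadic partition in $u$ writes this as $\sum_{l\ge0}I_l(a)$, where $I_l$ involves only $|u|\asymp2^{-l}$.

Differentiate $I_l$ in $a$ a total of $j$ times, and then substitute $z=u+\zeta(a,y)$. This gives
\[
\partial^jI_l(a)=\iint K_{l,j}(a,y,u)\,f(u+\zeta(a,y),y)\,du\,dy .
\]
The kernel $K_{l,j}$ is supported in $|u|\le C2^{-l}$, and it and its $a$-derivatives are $O(2^{l(j-1)})$. Hence $\|I_l\|_{C^{s+j}}\le C2^{l(j-1-q)}\|f\|_{C^s}$. Taking $j=q$ and $j=q+2$, we obtain for every $l_0$
\[
\Big\|\sum_{l>l_0}I_l\Big\|_{C^{s+q}}+4^{-l_0}\Big\|\sum_{l\le l_0}I_l\Big\|_{C^{s+q+2}}\le C2^{-l_0}\|f\|_{C^s}.
\]
So the sum is bounded in the real interpolation space $(C^{s+q},C^{s+q+2})_{1/2,\infty}$. As $s$ is not an integer, this space is $C^{s+q+1}$ \citep[Section~2.7.2]{Triebel1978}.
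\end{proof}

\section{Table of symbols}

\begin{center}
\begin{tabular}{ll}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline
$d,\ p,\ k,\ n$ & Dimension of $M$, number of factors, number of groups, group size\\
$\beta,\ s,\ q$ & Smoothness of $\nabla F_P$, smoothness of the density, codimension\\
$\Delta,\ \delta_j$ & Distance between group means in $M^p$ and in factor $j$\\
$\rho_{\rm fix},\ \rho_{\rm mov}$ & Separation radii with known and unknown basepoint\\
$v_\theta,\ G_r$ & Logarithm in the pilot chart and its expectation in group $r$\\
$\widehat w,\ \widehat\Psi$ & Signed basepoint weights and deconvolved contrast\\
$h$ & Bandwidth in the upper bound, width of the bumps in the lower bound\\
$w_{\mathbf c},\ \bar w$ & Oscillating bumps and their positive background\\
\hline
\end{tabular}
\end{center}

\end{document}
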